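# Dimension-free exact-oracle complexity of large nonsmooth convex sums with a generic cost vector

Claude

*Autonomous unpublished manuscript*

**Abstract** We minimize a linear cost plus a Lipschitz sum of $N$ convex functions over a convex body of $\mathbb R^n$. Each term has an exact first-order oracle on the whole space. For general nonsmooth terms, known high-accuracy methods evaluate the full sum about $n\ln(1/\varepsilon)$ times. We prove that cheap cuts computed from a sample of the terms remove the dimension from this count, for every large sum and most cost vectors. Fix $\sigma\in(0,1)$. Suppose that the cost vector carries Gaussian noise of relative size at least $N^{\sigma-1}$, and that $n$ and $\ln(1/\varepsilon)$ are at most $N^{\sigma/100}$. For large $N$, with high probability, $O_\sigma(1+\ln(1/\varepsilon)/\ln N)$ full evaluations then suffice, and all the sampled cuts together cost less than one more. Another $O_\sigma(N)$ evaluations of terms give a rigorous certificate. The total cost is optimal up to a factor depending on $\sigma$, when $\varepsilon$ is below a fixed power of $1/N$ and the relative noise is at most $1/4$. The exponent $-1$ in the noise level cannot be lowered.

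**Keywords** Nonsmooth optimization, level methods, uncontrolled cuts, oracle complexity, smoothed analysis, two-stage stochastic problems, Lagrangian decomposition

**Mathematics Subject Classification** 90C25 · 90C15 · 90C60 · 49M27

## 1 Introduction: context, problem, and contributions

### 1.1 Nonsmooth sums with an expensive oracle

The problem studied in this paper is

$$F_*:=\min_{x\in X}F(x),\qquad F(x)=c^\top x+f(x),\qquad f=\sum_{i=1}^Nf_i. \tag{1}$$

The following assumptions hold throughout. The set $X\subset\mathbb R^n$ is known, compact and convex, has nonempty interior, and lies in a ball of center $x_0$ and radius $R$. The terms $f_i:\mathbb R^n\to\mathbb R$ are convex, and their sum is $L$-Lipschitz for a known $L$. An *$\varepsilon$-solution* is a point $x\in X$ with $F(x)-F_*\le\varepsilon LR$.

Decomposition produces terms of the form

$$f_i(x)=\max_{u\in U_i}\,(r_i-B_ix)^\top u. \tag{2}$$

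In a two-stage linear problem with complete recourse, $i$ is a scenario and $c$ is the first-stage cost. In Lagrangian relaxation, $i$ is a block and $c$ is the right-hand side of the coupling constraints, such as the demand in unit commitment.

A *solve* returns the value and a subgradient of one $f_i$ at one point of $\mathbb R^n$. An *exact call* consists of the $N$ solves at a common point. We count only these operations.

### 1.2 Exact oracle and cheap cuts

Solving only some of the subproblems is an established way to save work [HS91, dOSS11]. Malick, de Oliveira and Zaourar [MdOZ17] formalize it by placing a *cutting-plane generator*, of unknown accuracy, beside the controlled oracle. They prove that proximal and level bundle methods still converge. In their two-stage experiments, a generator using a tenth of the scenarios saves between 25% and 40% of the exact calls.

Their analysis does not quantify this saving. They observe that the right fraction of scenarios depends on the data, and they call for a study of oracles that communicate with the algorithm. We address the underlying question: *how many exact calls are needed, if they may tell the generator which subproblems to solve?*

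### 1.3 What is known about the number of exact calls

The center-of-gravity method uses $O(n\ln(1/\varepsilon))$ exact calls, which is optimal for a single black box [NY83]. To our knowledge, the resulting $O(Nn\ln(1/\varepsilon))$ solves is the best published bound for general nonsmooth terms among those polylogarithmic in $1/\varepsilon$. It improves when each term depends on few coordinates [DJL+22]. Stochastic and incremental methods avoid the factor $n$, at the price of a power of $1/\varepsilon$; see [WS16], and [CFTZ26] for sample averages.

Faster rates are known under structural assumptions. For smooth strongly convex sums with condition number at most $N^{1-\sigma}$, variance reduction [JZ13] needs $O_\sigma(N+N\ln(1/\varepsilon)/\ln N)$ solves [HLOY18]. Sparsification applies to generalized linear models with growth conditions on the losses [JLLS24]. For linear programs, Clarkson's sampling method [Cla95] makes a number of passes that grows linearly with $n$.

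We impose no such structure. Instead, as in smoothed analysis [ST04, BV06], we take

$$c\sim\mathcal N(\bar c,\tau^2I),\qquad\text{and write}\quad\kappa:=1+L/\tau .$$

The mean $\bar c$, the set $X$ and the terms are arbitrary, and are fixed before $c$ is drawn. We solve the realized problem, to an accuracy that may be far below the noise level. A different model, with random quadratic perturbations, is studied in [CC26].

### 1.4 Contributions, structure, and notation

Our bounds are simplest in the following regime. Fix $\sigma\in(0,1)$, let $p$ be a failure probability, let $N$ be large in terms of $\sigma$, and assume

$$\max\{n,\ \ln(1/\varepsilon),\ 1/p\}\le N^{\sigma/100},\qquad \tau\ge LN^{\sigma-1}. \tag{3}$$

For $\sigma<1/2$, this allows noise far smaller than the sampling error $L/\sqrt N$ of a model with $N$ scenarios.

- **Complexity** (section 3). Under (3), with probability at least $1-2p$, we find an $\varepsilon$-solution with $O(\sigma^{-2}(1+\ln(1/\varepsilon)/\ln N))$ exact calls and fewer than $N$ other solves. For $\varepsilon=N^{-k}$ with $k$ fixed, minimizing $F$ thus costs a constant number of evaluations of $F$. This is the rate known for well-conditioned smooth sums. Without (3), the total is $N+\mathrm{poly}(n)\kappa/p$ solves, up to logarithmic factors.
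- **Certificate** (section 4). The sampled cuts, unlike those of [MdOZ17], need not be minorants. Under (3), another $O(N/\sigma)$ solves give valid linearizations which, with high probability, prove $\varepsilon$-optimality.
- **Lower bounds** (section 5). The dependence on $\varepsilon$ is optimal when $\varepsilon$ is below a fixed power of $1/N$ and $\tau\le L/4$. When $\tau$ is a small multiple of $L/(nN)$, no dimension-free bound holds.

The obstacle to sampling is that a few terms may carry all the nonlinearity of $f$ on the current level set. They can be detected by evaluating all terms far outside that set. This is useless, however, if many other terms rise steeply just outside it. Section 2 shows that this is unlikely for a random $c$, however small or elongated the level set is.

We denote by $\mathbb B$ the Euclidean unit ball and by $x_*$ a minimizer of (1), and set

$$\gamma(x):=F(x)-F_*,\qquad K_\Delta:=\{x\in X:\gamma(x)\le\Delta\},\qquad f[x;v]:=f(x+v)+f(x-v)-2f(x).$$

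The letter $C$ and the symbol $O(\cdot)$ stand for absolute constants, which may change from line to line.

## 2 Level sets for a generic cost vector

For $\Delta>0$ and $M\ge1$, we measure the nonlinearity of $f$ on an $M$-fold enlargement of $K_\Delta$ by

$$\Gamma_c(\Delta,M):=\frac1\Delta\max\{f[x;Mu]:\ x\in K_\Delta,\ u\in K_\Delta-K_\Delta\}.$$

For a fixed $c$, this ratio may blow up as $\Delta\to0$. An example is $f(x)=\max\{0,|x|-1\}$ with $X=[-2,2]$ and $c=0$.

**Theorem 1 (Generic doubling)** *For all $\Delta>0$, $M\ge1$ and $t>0$,*

$$\mathbb P\big(\Gamma_c(\Delta,M)>t\big)\le8000\,(n+1)^2\sqrt n\;\frac{M^2L}{\tau\,t}.$$

The proof compares a Gibbs measure on points with a Gibbs measure on slopes. It borrows the self-concordance of log-Laplace transforms from [BE15]. It also uses Gaussian integration by parts, as in the analysis of perturbed online algorithms [ALST14]. Put $d=n+1$.

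**Lemma 1 (Level sets and Gibbs measures)** *Let $\psi$ be convex and bounded below, with bounded domain in $\mathbb R^n$. Let $Y$ have density proportional to $e^{-\psi}$ on the affine hull of this domain, and let $\bar y=\mathbb EY$. If $\psi(y)\le\inf\psi+d$, then every convex $\Phi:\mathbb R^n\to[0,\infty)$ satisfies*

$$\Phi\big((y-\bar y)/d\big)\le e^2\,\mathbb E\,\Phi(Y-\bar y).$$

*Proof* Let $Y'=(1-1/d)Y+y/d$. By convexity, $\psi(Y')\le\psi(Y)+1$. The homothety shrinks volumes by a factor of at most $(1+1/n)^n\le e$. Hence the density of $Y'$ is at most $e^2$ times that of $Y$. Since $\mathbb E(Y'-\bar y)=(y-\bar y)/d$, Jensen's inequality gives the result. □

Theorem 1 is trivial for affine $f$, so we exclude that case. The conjugate $f^*$ is bounded below and its domain lies in $L\mathbb B$. Fix $\Lambda>0$. For $x\in\mathbb R^n$, let $\nu_x$ be the probability measure on the affine hull of $\operatorname{dom}f^*$ with density proportional to $\exp((x^\top y-f^*(y))/\Lambda)$. Define a smoothed subgradient and a seminorm by

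$$\hat g(x):=\mathbb E_{\nu_x}y\in L\mathbb B,\qquad \|u\|_x:=\Lambda^{-1}\sqrt{\operatorname{Var}_{\nu_x}(u^\top y)}.$$

Let $\omega(r)=r^2/(1+r)$, which is convex and increasing on $[0,\infty)$.

**Lemma 2 (Local seminorms)** *For all $x,u\in\mathbb R^n$ and $y_0\in\partial f(x)$,*

$$(\hat g(x+u)-\hat g(x))^\top u\ge\Lambda\,\omega(\|u\|_x), \tag{4}$$

$$\|u\|_x\le\tfrac1{2e}\quad\Longrightarrow\quad0\le f(x+u)-f(x)-y_0^\top u\le d\Lambda. \tag{5}$$

*Proof* Let $\chi(s)=\ln\mathbb E_{\nu_x}e^{su^\top y/\Lambda}$ and $r=\|u\|_x$. The first three derivatives of $\chi$ at $s$ are the mean, the variance and the third central moment of $u^\top y/\Lambda$ under $\nu_{x+su}$. This variable is log-concave. By [BE15, Lemma 2], a centered real log-concave variable $Z$ satisfies $|\mathbb EZ^3|\le2(\mathbb EZ^2)^{3/2}$.

If $r>0$, it follows that $(\chi'')^{-1/2}$ is 1-Lipschitz, so $\chi''(s)\ge(s+1/r)^{-2}$ for $s\ge0$. Integrating over $[0,1]$ gives (4). If $r=0$, (4) follows from the convexity of $\chi$.

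For (5), put $\psi(y)=f^*(y)+f(x)-x^\top y$, so that $\psi\ge0=\psi(y_0)$. Apply Lemma 1 to $\psi/\Lambda$ with $\Phi(v)=(u^\top v)^2$. Whenever $\psi(y)\le d\Lambda$, we get

$$|u^\top(y-\hat g(x))|\le e\,d\Lambda\|u\|_x\le d\Lambda/2,$$

and hence $u^\top(y-y_0)\le d\Lambda$. If $d\Lambda<\psi(y)<\infty$, this bound applies to the point $y_0+\frac{d\Lambda}{\psi(y)}(y-y_0)$ and yields $u^\top(y-y_0)\le\psi(y)$. Therefore

$$f(x+u)-f(x)-y_0^\top u=\sup_y\,\{u^\top(y-y_0)-\psi(y)\}\le d\Lambda .$$

The left inequality in (5) is the subgradient inequality. □

*Proof of Theorem 1* Take $\Lambda=t\Delta/(2d)$. The map $\hat g$ does not depend on $c$. Let $\mu_c$ be the probability measure on $X$ with density proportional to $e^{-dF/\Delta}$, and let $\bar x$ be its mean. Set

$$V(c):=\mathbb E_{\mu_c}\hat g(x),\qquad I(c):=\mathbb E_{\mu_c}(\hat g(x)-\hat g(\bar x))^\top(x-\bar x)\ge0 .$$

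The field $V$ is smooth, has bounded derivative, and satisfies $\|V\|\le L$. Differentiating under the integral gives $\operatorname{div}V=-(d/\Delta)I$. Gaussian integration by parts then gives

$$\mathbb E\,I(c)=-\frac{\Delta}{d\tau^2}\,\mathbb E\,V(c)^\top(c-\bar c)\le\frac{\Delta L\sqrt n}{d\tau}. \tag{6}$$

Apply Lemma 1 to $\mu_c$ with $\Phi=\omega(\|\cdot\|_{\bar x})$, and then use (4). For every $x\in K_\Delta$,

$$\omega(\|x-\bar x\|_{\bar x}/d)\le e^2I(c)/\Lambda .$$

Let $\rho=1/(6eMd)$, and suppose that $I(c)\le\Lambda\rho^2/(2e^2)$. Since $\rho^2/2\le\omega(\rho)$, we have $\|x-\bar x\|_{\bar x}\le1/(6eM)$ on $K_\Delta$. The points $x\pm Mu$ in the definition of $\Gamma_c$ are then within $(1+2M)/(6eM)\le1/(2e)$ of $\bar x$ in this seminorm. By (5) at $\bar x$, we get $f[x;Mu]\le2d\Lambda=t\Delta$.

By (6) and Markov's inequality, the supposition fails with probability at most $144e^4d^2\sqrt n\,M^2L/(\tau t)$. □

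## 3 Level method using sampled information

Section 3.1 presents the method, section 3.2 states its complexity, and section 3.3 gives the proof.

### 3.1 A level method with a guided generator

The method uses level cuts as in [LNN95], and compresses them into an ellipsoid by shallow cuts as in [GLS88]. Its generator samples linearization errors, as in [JZ13], with probabilities given by upper bounds on the terms, as in [LS10].

Set $H=2n^{3/2}$ and $G=14H$. The *nodes* of an ellipsoid $E=z+A\mathbb B$ are the $2n$ points $z\pm Ae_j/(2n)$. They satisfy

$$z+A\mathbb B/H\subset\operatorname{conv}\{\text{nodes}\}. \tag{7}$$

We call $E$ a *$\Delta$-frame* if it contains $K_\Delta$ and its nodes lie in $K_{G\Delta}$. Given a closed convex set $P$ with $K_\delta\subset P\subset X$, a convex function $\tilde F$ is a *$\delta$-model on $P$* if

$$\tfrac12\gamma(x)-\delta\le\tilde F(x)-F_*\le\tfrac32\gamma(x)+\delta\qquad\text{for all }x\in P. \tag{8}$$

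The first procedure turns a model into a frame. The set $P$ stays fixed while $E$ is updated.

> **Procedure** Level$(\tilde F,P,\delta)$. Repeat:
> 1. If a node $y$ is outside $P$, choose a halfspace containing $P$ but not $y$, and go to step 4.
> 2. Evaluate $\tilde F$ at $z$ and at the nodes. Set $F^{\rm lev}=\tilde F(z)+4\delta$. If $\tilde F\le F^{\rm lev}$ at all nodes, stop.
> 3. Pick a node $y$ with $\tilde F(y)>F^{\rm lev}$. Choose the halfspace where the linearization of $\tilde F$ at $y$ is at most $F^{\rm lev}$.
> 4. Take affine coordinates $u$ in which $E=\mathbb B$ and the outer normal of the halfspace is $e_1$. Replace $E$ by $\{u:\|u\|^2+\frac1{3n}(u_1+1)(u_1-\frac1{2n})\le1\}$.

The inputs of the method are $\varepsilon,p\in(0,1/2]$, a reduction factor $\lambda\ge2$, and an integer $q$ with $1\le q\le\ell$, where $\ell:=\ln(nN\lambda/(\varepsilon p))$. Define

$$T=\Big\lceil\log_\lambda\frac{2G}\varepsilon\Big\rceil,\qquad\Delta_k=\frac{LR}{\lambda^k},\qquad\theta=\Big(\frac p{2NT}\Big)^{1/q},\qquad b(\Delta,\delta)=\frac{\delta^2}{C_0n^4\ell\Delta},$$

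where $C_0$ is a sufficiently large absolute constant. Note that $T=O(\ell)$.

The second procedure is the only one that makes exact calls.

> **Procedure** Probe.
> 1. Make an exact call at $z$. Let $\bar f_i$ be the linearization obtained for $f_i$. Set $D_i=f_i-\bar f_i\ge0$, $D=\sum_iD_i$ and $\bar F=F-D$, which is a known affine function.
> 2. Draw $\zeta_1,\dots,\zeta_q$ independently and uniformly in $[-1,1]^n$. Set $v_j=(2\sqrt n/\theta)A\zeta_j$, and make exact calls at the points $z\pm v_j$.
> 3. Set $w_i=\sum_{j=1}^qf_i[z;v_j]$ and $W=\sum_iw_i$.

> **Algorithm 1** Level method with a guided generator
> 1. Set $E=x_0+R\mathbb B$ and run Level$(x\mapsto c^\top x,\,X,\,\Delta_0)$.
> 2. For $k=0,\dots,T-1$:
>    - Run Probe. Set $P=X\cap E$ and $s=\lceil W/b(\Delta_k,\Delta_{k+1})\rceil$.
>    - Draw $i_1,\dots,i_s$ independently, with probabilities $w_i/W$.
>    - Set $\tilde F=\bar F+\sum_{j=1}^s\frac W{s\,w_{i_j}}D_{i_j}$, or $\tilde F=\bar F$ if $W=0$.
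>    - Run Level$(\tilde F,P,\Delta_{k+1})$. This is the generator; each evaluation of $\tilde F$ costs at most $s$ solves.
> 3. Return $E$ and its center $z$.

The algorithm uses neither $\bar c$ nor $\tau$. It reads both the size and the distribution of its sample from the exact calls.

### 3.2 Complexity result

**Theorem 2 (Exact calls and generator cost)**

*(i) For every $c$, with probability at least $1-p$, Algorithm 1 terminates after $(2q+1)T$ exact calls and returns a $\Delta_T$-frame whose center is an $\varepsilon$-solution.*

*(ii) There is a set $\mathcal C$ of cost vectors with $\mathbb P(c\in\mathcal C)\ge1-p$ such that, for $c\in\mathcal C$, the event in (i) can be chosen so that the generator makes at most*

$$C\,n^{16}\ell^7\lambda^2\,(N/p)^{2/q}\,\kappa/p \tag{9}$$

*solves in total.*

**Corollary 1 (Two choices of parameters)** *Each of the following holds with probability at least $1-2p$.*

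*(a) With $\lambda=2$ and $q=\lfloor\ell\rfloor$, an $\varepsilon$-solution is found with $O(\ell^2)$ exact calls and $O(n^{16}\ell^7\kappa/p)$ other solves.*

*(b) Assume (3), with $N$ large in terms of $\sigma$. With $\lambda=N^{\sigma/10}$ and $q=\lceil10/\sigma\rceil$, an $\varepsilon$-solution is found with*

$$O\Big(\frac1{\sigma^2}\Big(1+\frac{\ln(1/\varepsilon)}{\ln N}\Big)\Big)$$

*exact calls and at most $N^{1-\sigma/3}$ other solves.*

*Proof* In (a), $(N/p)^{2/q}=O(1)$. In (b), $\ell\le2N^{\sigma/100}$ and $\kappa\le2N^{1-\sigma}$, so (9) is $O(N^{0.26\sigma+0.2\sigma+0.2\sigma+1-\sigma})=O(N^{1-0.34\sigma})$. The numbers of exact calls follow from the definition of $T$. □

### 3.3 Complexity proof

One phase goes from a frame to weights, from weights to a model, and from the model to a smaller frame. We start with the last step.

**Lemma 3 (From a model to a frame)** *Let $\tilde F$ be a $\delta$-model on $P$, and let $E\supset K_\delta$. Then Level stops with a $\delta$-frame after at most $24n\ln(\operatorname{vol}E/\operatorname{vol}K_\delta)$ updates.*

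*Proof* In step 2 we have $z\in P$, so $F^{\rm lev}\ge F_*+3\delta$ by (8). On $K_\delta$ we have $\tilde F\le F_*+\frac52\delta$. Hence every chosen halfspace contains $K_\delta$.

Each halfspace also excludes a node, so it lies in $\{u_1\le1/(2n)\}$. The new ellipsoid therefore contains $K_\delta$. With $t=1/(3n)$, completing the square bounds the squared ratio of successive volumes by

$$\frac{(1+t/(2n)+t^2/4)^n}{1+t}\le\exp\Big(-\frac t2+\frac{3nt^2}4\Big)=e^{-1/(12n)}.$$

This gives the number of updates.

At termination, (7) shows that $x'=z-(x_*-z)/H$ satisfies $\tilde F(x')\le\tilde F(z)+4\delta$. Since $z=(Hx'+x_*)/(H+1)$, convexity gives

$$\tilde F(z)\le\tilde F(x_*)+4H\delta\le F_*+(4H+1)\delta .$$

By (8), every node $y$ has $\gamma(y)\le(8H+12)\delta\le G\delta$. □

From now on, $M:=2n^{5/2}/\theta$.

**Lemma 4 (From a frame to weights)** *Run Probe on a $\Delta$-frame. Then $W\le qG\Delta\,\Gamma_c(G\Delta,M)$. Moreover, with probability at least $1-p/(2T)$,*

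$$D_i\le w_i\quad\text{on }z+2A\mathbb B,\qquad\text{for all }i. \tag{10}$$

*Proof* The convex set $K_{G\Delta}-K_{G\Delta}$ contains the vectors $\pm Ae_j/n$, and hence each $v_j/M=A\zeta_j/n^2$. Since $z\in K_{G\Delta}$ and $W=\sum_jf[z;v_j]$, the first claim follows.

Fix $i$, and let $\phi(u)=D_i(z+2Au)$. Let $u_0$ maximize $\phi$ over $\mathbb B$, and take $a\in\partial\phi(u_0)$. For every $u$,

$$f_i[z;2Au]=\phi(u)+\phi(-u)\ge\phi(u_0)+|a^\top u|-\|a\|.$$

Thus $w_i<\phi(u_0)$ forces $|a^\top\zeta_j|<\theta\|a\|/\sqrt n\le\theta\|a\|_\infty$ for every $j$. Condition on all coordinates of $\zeta_j$ except one where $|a|$ is largest. That coordinate must then lie in an interval of length $2\theta$, which has probability at most $\theta$. So (10) fails with probability at most $N\theta^q=p/(2T)$. □

**Lemma 5 (From weights to a model)** *Let $E$ be a $\Delta$-frame, let $0<\delta\le\Delta$, and put $b=b(\Delta,\delta)$. Let $\tilde D$ be a sum of $S$ independent random convex functions. Suppose that, on $z+2A\mathbb B$, each takes values in $[0,b]$ and $\mathbb E\tilde D=D$. Then $\bar F+\tilde D$ is a $\delta$-model on $X\cap E$, except with probability at most*

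$$2(3S)^n\exp(-C_0n\ell/3000). \tag{11}$$

*Proof* Use coordinates in which $z=0$ and $A=I$. Put $\Omega=HG\Delta=56n^3\Delta$ and $\xi=\delta/(4\Omega)$.

Let $g$ be the slope of $\bar F$. For $x\in X\cap\mathbb B$, (7) gives $-g^\top x\le H(F(-x/H)-F(0))\le\Omega$. Hence

$$D(x)=F(x)-F(0)-g^\top x\le\gamma(x)+\Omega. \tag{12}$$

At a fixed $x\in\mathbb B$, the variance of $\tilde D(x)$ is at most $bD(x)$. Bernstein's inequality gives

$$\mathbb P\big(|\tilde D(x)-D(x)|>\xi(D(x)+\Omega)\big)\le2e^{-\xi^2\Omega/(3b)}\le2e^{-C_0n\ell/3000}.$$

Take a union bound over a $(1/S)$-net of $\mathbb B$ with at most $(3S)^n$ points. Both $D$ and $\tilde D$ are convex with values in $[0,Sb]$ on $2\mathbb B$, so they are $Sb$-Lipschitz on $\mathbb B$. Outside an event of probability (11), we therefore have

$$|\tilde D-D|\le\xi(D+\Omega)+3b\quad\text{on }\mathbb B.$$

By (12) and $b\le\delta/6$, the right side is at most $\gamma/2+\delta$ on $X\cap\mathbb B$. This is (8). □

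*Proof of Theorem 2* Write $\Gamma_k=\Gamma_c(G\Delta_k,M)$. Lipschitz continuity gives, for every $c$ and $k\le T$,

$$\Gamma_k\le4M\lambda^k\le e^{O(\ell)}. \tag{13}$$

(i) The function $c^\top x+f(x_0)$ is a $\Delta_0$-model on $X$, and Level is unaffected by additive constants. So step 1 yields a $\Delta_0$-frame without any solve.

Suppose that phase $k$ starts from a $\Delta_k$-frame and that (10) holds. Terms with $w_i=0$ have $D_i=0$ on $z+2A\mathbb B$. If $W=0$, the model is exact there. Otherwise Lemma 5 applies with $S=s$.

By Lemma 4 and (13), $s\le C_0e^{O(\ell)}$, where the constant in the exponent does not depend on $C_0$. For large $C_0$, (11) is then at most $p/(2T)$. By Lemma 3, the phase produces a $\Delta_{k+1}$-frame, except with total probability at most $p/T$. After $T$ successful phases, $\gamma(z)\le G\Delta_T\le\varepsilon LR/2$.

(ii) By (7) and convexity,

$$\operatorname{vol}E\le H^n\operatorname{vol}K_{G\Delta_k}\le(HG\lambda)^n\operatorname{vol}K_{\Delta_{k+1}}$$

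at the start of phase $k$. A successful phase thus evaluates its model $O(n^3\ell)$ times. By Lemma 4, $s\le1+Cn^{11/2}\ell^2\lambda^2\Gamma_k$. The generator therefore makes at most $Cn^{17/2}\ell^3\lambda^2Z(c)$ solves, where

$$Z(c):=\sum_{k=0}^T(1+\Gamma_k).$$

Neither $M$ nor the levels $\Delta_k$ depend on $c$. Integrating the tail bound of Theorem 1 from $1$ to the bound (13) gives $\mathbb E\Gamma_k\le1+Cn^{5/2}M^2\kappa\ell$. Also, $M^2\le Cn^5\ell^2(N/p)^{2/q}$. By Markov's inequality, the set $\mathcal C$ on which

$$Z(c)\le C\,n^{15/2}\ell^4(N/p)^{2/q}\kappa/p \tag{14}$$

has probability at least $1-p$. This proves (9). □

## 4 Certifying the solution with valid linearizations

A bundle method stops on a lower bound derived from valid cuts. We now obtain such a bound while solving most subproblems only a few more times.

We write $F$ exactly as an average of many models. Most of them are linearized along one pass of online gradient descent [Zin03], with a switching rule in the style of [Pol67]. The few remaining models are kept intact, and their growth extends the bound from the level set to all of $X$.

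We use a classical fact [NY83]. Let a convex function vary by at most $V\ge\Delta$ on a convex body. The ellipsoid method, started from the Löwner–John ellipsoid of the body, evaluates the function at $O(n^2\ln(2nV/\Delta))$ points of the body, and the best of them is within $\Delta$ of the minimum. Its use as a source of certificates is studied in [NOR10].

Put $\Delta=\Delta_T$. Let $J\ge2$ be an integer, $J=O(n^2\ell)$, bounding this number of evaluations for $V=4LR$. Set

$$\delta=\frac\Delta{8J},\quad\beta=\frac\delta{G\Delta},\quad U=\frac{4H\Delta}\beta,\quad h=\frac\delta U,\quad m=J\lceil h^{-2}\rceil,\quad m_1=m-\frac mJ .$$

Let $X_0=\{x\in X:c^\top x\le\min_{x'\in X}c^\top x'+2LR\}$.

> **Algorithm 2** Certificate from a $\Delta_T$-frame $E$
> 1. Run Probe. Split each $D_i$ into $s_i=\max\{1,\lceil mw_i/b(\Delta,\delta)\rceil\}$ copies of $D_i/s_i$.
> 2. Assign the copies independently and uniformly to $m$ batches. Let $\tilde F_j$ be $\bar F$ plus $m$ times the sum of batch $j$.
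> 3. Use coordinates in which $z=0$ and $A=I$. Set $P=X\cap\mathbb B$, $y=0$ and $j=1$. While $j\le m_1$:
>    - Compute a linearization of $\tilde F_j$ at $y$, with slope $g$.
>    - If $\|g\|\le U$, store it as $a_j$ and increase $j$ (*accepted step*). Otherwise the step is *rejected*.
>    - Replace $y$ by the projection of $y-hg/\max\{U,\|g\|\}$ onto $P$.
> 4. Run the ellipsoid method over $X_0$ on $\Psi=\frac1m\big(\sum_{j\le m_1}a_j+\sum_{j>m_1}\tilde F_j\big)$. Let $\check\Psi$ be the maximum of the linearizations it collects.
> 5. Return $F^{\rm low}=\min_X\check\Psi$.

**Theorem 3 (Certificate)** *Whenever Algorithm 2 terminates, $F^{\rm low}\le F_*$. If it starts from a $\Delta_T$-frame, then with probability at least $1-p$ both of the following hold.*

*(i) It terminates with $F(z)-F^{\rm low}\le\varepsilon LR$.*

*(ii) If $c\in\mathcal C$, it makes $2q+1$ exact calls and at most $22N+Cn^{33}\ell^{13}(N/p)^{2/q}\kappa/p$ other solves.*

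In the setting of Corollary 1(b), the last term is $O(N^{1-0.31\sigma})$. The two algorithms then give a certified solution with probability at least $1-3p$, and the certificate costs $O(N/\sigma)$ solves.

*Proof* *Validity.* We have $\frac1m\sum_j\tilde F_j=F$ identically. Hence $\check\Psi\le\Psi\le F$, whatever the random choices.

*The good event.* Let $S=\sum_is_i\le N+mW/b(\Delta,\delta)$. We have $m=O(n^{16}\ell^5)$, and $S\le C_0e^{O(\ell)}$ by (13). Property (10) fails with probability at most $p/2$. Given (10), Lemma 5 applies to each batch. For large $C_0$, all the $\tilde F_j$ are thus $\delta$-models on $P$, except with probability $p/4$. By a Chernoff bound, each batch has at most $2S/m+\ln(4m/p)$ copies, except with total probability $p/4$. We assume all these properties.

*The incremental pass.* Fix $x\in K_\Delta$ and put $x^\beta=(1-\beta)x$. By (7) and convexity, the ball $x^\beta+(\beta/H)\mathbb B$ lies in $P$, and $\gamma\le\gamma(x)+\delta$ on it. Apply the subgradient inequality at $y$ to the point of this ball that is farthest in direction $g$. With (8), this gives

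$$g^\top(y-x^\beta)\ge\frac\beta H\|g\|-\frac32\gamma(x)-\frac72\delta. \tag{15}$$

The subtracted terms total at most $2\Delta$. At a rejected step, the right side is therefore at least $\beta\|g\|/(2H)\ge h\|g\|$, and $\|y-x^\beta\|^2$ decreases by at least $h^2$. At an accepted step, it changes by at most

$$h^2-\frac{2h}U\,g^\top(y-x^\beta). \tag{16}$$

For $x=x_*$, (15) bounds (16) by $8h^2$. The initial squared distance is at most $1$, and $m_1\ge h^{-2}$. So there are at most $9m_1$ rejected steps.

For general $x\in K_\Delta$, summing over all steps shows that the average of $g^\top(y-x^\beta)$ over the accepted steps is at most $hU=\delta$. Since $\tilde F_j(y)\ge F_*-\delta$, the average $\bar a$ of the $a_j$ satisfies $\bar a(x^\beta)\ge F_*-2\delta$. Also $\bar a(0)\le F(0)\le F_*+G\Delta$, because $\tilde F_j(0)=F(0)$. As $\bar a$ is affine and $\beta\le1/4$, we obtain $\bar a(x)\ge F_*-4\delta$.

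*Extension to $X$.* Applying (8) to the remaining batches gives

$$\Psi(x)\ge F_*-4\delta+\frac{\gamma(x)}{2J}\qquad\text{on }K_\Delta .$$

If $x\in X\setminus K_\Delta$, the segment from $x_*$ to $x$ contains a point $x'$ with $\gamma(x')=\Delta$. There $\Psi(x')\ge F_*\ge\Psi(x_*)$, so $\Psi(x)\ge F_*$ by convexity. Thus $\min_X\Psi\ge F_*-4\delta$.

*The last stage.* An affine minorant of $f$ has slope of norm at most $L$. Hence both $\Psi$ and $\check\Psi$ are the sum of $c^\top x$ and an $L$-Lipschitz function. They attain their minima over $X$ in $X_0$, and vary by at most $4LR$ there.

The answers received in step 4 are also correct answers for $\check\Psi$. The guarantee of the ellipsoid method, applied to $\check\Psi$, gives

$$F^{\rm low}\ge\min_X\Psi-\Delta\ge F_*-2\Delta.$$

Therefore $F(z)-F^{\rm low}\le(G+2)\Delta\le\varepsilon LR$.

*Cost.* Steps 3 and 4 make at most $11m$ evaluations of batches, hence at most $22S+O(m\ell)$ solves. Lemma 4 gives $S\le N+Cn^{51/2}\ell^9Z(c)$, and (14) concludes. □

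**Remark 1 (Primal recovery)** Each piece of $\check\Psi$ is $c^\top x$ plus, for each $i$, an average of computed linearizations of $f_i$. By the minimax theorem, some convex combination of these pieces has minimum $F^{\rm low}$ over $X$. For terms (2), it gives points $u_i\in\operatorname{conv}U_i$ with $\min_{x\in X}\{c^\top x+\sum_i(r_i-B_ix)^\top u_i\}=F^{\rm low}$.

## 5 Lower bounds

Exact calls alone cannot give these results. With identical terms and $X=\mathbb B$, a randomized method needs $\Omega(n)$ exact calls for $\varepsilon=1/(C\sqrt n)$ [NY83, BGP17]. This remains true for $\bar c=0$ and $\tau$ below a small multiple of $L/n$, since with high probability such noise changes all gaps by a small fraction of $\varepsilon L$.

We now consider arbitrary randomized algorithms. An algorithm *succeeds with budget $Q$* if, for all convex $(L/N)$-Lipschitz terms, it makes at most $Q$ solves and returns an $\varepsilon$-solution with probability at least $3/4$. The probability is over $c$ and the algorithm's own choices. In both proofs we draw the terms at random, condition on the algorithm's choices, and regard its output as query number $Q+1$.

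The first bound matches Corollary 1(b). A bound of this order is proved in [HLOY18] for a restricted class of algorithms on smooth sums.

**Proposition 1 (Dependence on the accuracy)** *Let $X=[-1,1]$, $L=R=1$, $\bar c=0$ and $\tau=1/4$. Let $N\ge C$ and $e^{-N}\le\varepsilon\le N^{-C}$. Success requires $Q\ge N\ln(1/\varepsilon)/(C\ln N)$.*

The bound extends to any dimension by adding idle variables. It extends to all $\tau\le1/4$ for algorithms that succeed for every $\bar c$, since a Gaussian is a mixture of narrower Gaussians.

*Proof* Put $h_k=N^{-7(k-1)}$, and let $K$ be the largest integer with $h_{K+1}\ge2\sqrt\varepsilon$. Then $1\le K\le N$, and $K$ is of order $\ln(1/\varepsilon)/\ln N$. We may assume $Q<KN$.

For each $k\le K$, divide $[-1,1)$ into half-open cells of length $h_k$. Independently, give each cell $I$ a uniform owner $i_I\in\{1,\dots,N\}$ and a uniform amplitude $\xi_I\in[-1,1]$. For a cell of level $k$, set

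$$\phi_I(x)=\frac{h_k^2}{8\pi^2K}\Big(1-\cos\frac{2\pi x}{h_k}\Big)\mathbf 1_I(x).$$

Let $Nf_i(x)=x^2/2+\sum_{I:\,i_I=i}\xi_I\phi_I(x)$ on $X$, extended by its tangents outside $X$. These functions are $C^1$, with second derivative in $[1/2,3/2]$ almost everywhere on $X$. They are convex and 1-Lipschitz.

Given the terms, $x_*$ has density at most $3$ on $(-1,1)$. Put $\eta=1/(1000K)$. With probability at least $0.95$, we have $|c|<1$ and

$$\operatorname{dist}(x_*,\tfrac{h_k}2\mathbb Z)\ge2\eta h_k\qquad\text{for all }k\le K. \tag{17}$$

For $|c|<1$, let $I_k$ be the cell of level $k$ containing $x_*$. It is determined by $c$ and the coarser amplitudes, because all other bumps have zero derivative at the endpoints of cells of level $k$. Let $e_k$ be the number of the first query in $I_k$, and $t_k$ that of the first query in $I_k$ addressed to its owner.

Consider the auxiliary run in which the bump of $I_k$ is deleted. It does not depend on the owner or the amplitude of $I_k$. It makes the same queries as the real run up to and including number $t_k$. This has two consequences.

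First, the probability that $e_k<\infty$ and $t_k-e_k<\lfloor N/20\rfloor$ is at most $1/20$. By Markov's inequality, with probability at least $0.9$ this happens for at most half of the levels.

Second, suppose that (17) holds and that a query numbered at most $t_k$ is within $h_{k+1}$ of $x_*$. It is then a query $y\in I_k$ of the auxiliary run, with $\operatorname{dist}(y,\frac{h_k}2\mathbb Z)\ge\eta h_k$ and $|F'(y)|\le\frac32h_{k+1}$. For a fixed $y\in I_k$ at that distance, $F'(y)$ is affine in $\xi_{I_k}$, with slope of modulus at least $\eta h_k/(\pi KN)$. The bound on $|F'(y)|$ thus has probability at most $5KN^{-6}/\eta$. Summing over queries and levels gives at most $5000/N$.

An $\varepsilon$-solution is within $h_{K+1}$ of $x_*$. With positive probability, the algorithm succeeds and none of the exceptional events occurs. Then every $t_k$ is at most $Q$, and $e_1\le t_1<e_2\le t_2<\dots\le t_K$. Hence $Q\ge\frac K2\lfloor N/20\rfloor$. □

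The second bound shows that the noise is needed, and that the exponent $-1$ in (3) cannot be lowered. It adapts the chain constructions of [Nem94, WS16], and we make no attempt to optimize the power of $n$.

**Proposition 2 (Size of the noise)** *Let $X=\mathbb B$, $R=1$, $L=4$ and $\bar c=0$. Let $N\ge C$, $n\ge C\ln(nN)$ and $\max\{\tau,\varepsilon\}\le1/(CnN)$. Success requires*

$$Q\ge\frac NC\Big(\frac n{\ln(nN)}\Big)^{1/4}.$$

*Proof* Let $K\ge2$ be the integer part of a sufficiently small multiple of $(n/\ln(nN))^{1/4}$, and suppose that $Q\le KN/40$. Take $K$ disjoint blocks of $r=\lfloor n/K\rfloor$ coordinates. Let $v_k$ be supported on block $k$, with independent uniform entries $\pm r^{-1/2}$. Put $\delta=K^{-3/2}/2$ and

$$a_1(x)=v_1^\top x+2K\delta,\qquad a_k(x)=(v_k-v_{k-1})^\top x-\delta\quad(2\le k\le K).$$

Draw independent uniform indices $i_1,\dots,i_K$, and set

$$Nf_i(x)=\max\{0,\ 4(\|x\|-1),\ a_k(x)\text{ for all }k\text{ with }i_k=i\}.$$

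The oracle answers with the first active piece in this list. The sum $f$ vanishes at $-K^{-1/2}\sum_kv_k\in X$. No $a_k$ is active where $\|x\|>2$.

Consider a modified oracle. Put $t_0=0$, and let $t_k$ be the number of the first query after $t_{k-1}$ with index $i_k$. The modified oracle includes $a_k$ only from query $t_k$ on. The queries numbered at most $t_k$ are then independent of $v_k$. By Hoeffding's inequality, all those of norm at most $2$ satisfy $|v_k^\top x|<\delta/2$, for every $k$, except with probability

$$2K^2Ne^{-r/(128K^3)}\le0.01.$$

On this event, every omitted piece is either inactive or absent from the queried term. The modified run and the real run therefore coincide.

The run in which $a_k,\dots,a_K$ are never included is independent of $i_k$. Hence the probability that $t_k$ is finite and $t_k-t_{k-1}\le N/20$ is at most $1/20$. By Markov's inequality, $t_K>Q$ with probability at least $0.9$.

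When both events hold, the output $x$ has $|v_K^\top x|<\delta/2$. Then $\sum_ka_k(x)\ge K\delta$, so $f(x)\ge\delta/N$. Finally, $\|c\|\le10\tau\sqrt n\le\delta/(4N)$ with probability at least $0.99$. The gap at the output is then at least $\delta/(2N)>4\varepsilon$. The algorithm fails with probability at least $0.88$, a contradiction. □

## 6 Conclusions

A generator guided by the exact calls can remove the dimension from their number. In the regime (3), a nonsmooth convex sum is minimized and certified at the rate known for well-conditioned smooth sums. This rate is optimal for small $\varepsilon$ and moderate noise, and the required noise level is sharp in its exponent of $N$.

These are results on oracle complexity. The powers of $n$ in the cost of the generator are large, and we claim no practical speed-up for the algorithms as written. We also assume a bounded feasible set, exact solves, and terms that can be evaluated outside $X$. Reducing these powers, and obtaining the same guarantee with the quadratic master problems and inexact oracles of [MdOZ17], remain open.
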